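# Sharp Moment Thresholds for Quasi-Posterior Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model quasi-posterior performs Bayesian variable selection from a mean function, a variance function and a plugged-in dispersion. We ask whether a variable that it reports at probability 0.9 is active nine times in ten, and whether knowing the true dispersion helps. Existing guarantees cannot decide this, because such reports are rare events. For canonical quasi-likelihoods with a fixed number of predictors, we show that quasi-Bayes factors are calibrated when the residuals have more than $2+\lambda$ moments, and miscalibrated under heavier power tails, for an explicit exponent $\lambda\in[0,1]$. We deduce sharp thresholds for inclusion probabilities. With the true dispersion the threshold is three. With the Pearson estimate it is set by the partial leverages: it is two for linear regression with Gaussian covariates, three for log-linear regression with the same covariates, and can take any value between. With a leverage-weighted estimate it is always two. Below the threshold, a variable reported between 0.95 and 0.99 can be inactive with probability tending to one, although credible sets have correct asymptotic coverage. Finally, a finite variance alone is insufficient for every dispersion estimate in a broad shift-invariant class.

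## 1 Introduction

Suppose that a response is related to $p$ predictors through

$$E[y\mid x]=\mu(x^\top\beta),\qquad \operatorname{var}[y\mid x]=\psi^*V(\mu(x^\top\beta)),\tag{1}$$

and that the aim is to decide which coefficients are nonzero. A Bayesian analysis attaches an inclusion probability to each predictor. If the coefficients are drawn from the prior and the data from the likelihood, then a predictor reported at $q$ is active with probability exactly $q$. This property, calibration (Dawid, 1982), is what justifies Bayesian control of the false discovery rate (Müller et al., 2004).

Hadj-Amar and Jewson (2026), building on Lin (2006) and Agnoletto et al. (2025), replace the likelihood by the quasi-likelihood of Wedderburn (1974), which uses only (1). They estimate $\psi^*$ by the Pearson statistic and threshold the resulting inclusion probabilities to control false discoveries. Since the quasi-likelihood is not a probability model, exact calibration is lost. In this paper we determine when it is recovered asymptotically, and how this depends on the value used for the dispersion.

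Earlier work falls into two groups: (i) limit theorems for generalised posteriors, and (ii) moderate deviation theory. Under (i), Agnoletto et al. (2025) prove that credible sets have correct asymptotic coverage. Hadj-Amar and Jewson (2026) prove, under a fourth moment condition, that quasi-Bayes factors have the usual $\chi^2$ limit, and suggest that coverage and calibrated selection may be linked. Li and Jiang (2016) compare a moment-based model posterior with the exact posterior given a summary statistic. These results all discard events of vanishing probability. An inclusion probability away from 0 and 1 is such an event, with probability of order $(n\log n)^{-1/2}$ even under a correct likelihood.

Under (ii), Rubin and Sethuraman (1965a,b) showed that Bayes tests operate at $\sqrt{\log n}$ standard deviations, where the normal tail approximation for a standardised mean needs essentially three moments. See Peligrad et al. (2014) for weighted sums and Datta et al. (2026) for Bayes factors under exponential moments. For a studentised mean, $2+\delta$ moments suffice (Jing et al., 2003). These results anticipate the values three and two in a location model. The Pearson statistic does not self-normalise a regression score, however, because the two weight the observations differently. The closest result for such ratios is that of Gao et al. (2022). It gives sufficient conditions, which involve third moments and a truncated exponential moment of the squared ratio of numerator to denominator terms.

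We obtain a sharp, design-dependent threshold in the range between two and three moments, allowing nonlinear links and non-identically distributed residuals. Above it we find the exact asymptotic joint law of the inclusion probability and the truth. Below it we prove polynomially large overconfidence. The true dispersion turns out to have the highest threshold of the three choices we study.

Section 2 reviews the model quasi-posterior. Section 3 defines calibration and the exponent $\lambda$. Section 4 states the results, and Section 5 discusses their limits.

## 2 Variable selection using quasi-likelihoods

### 2.1 The model quasi-posterior

Let $y_1,\dots,y_n$ be independent and satisfy (1), with fixed covariates $x_i\in\mathbb R^p$ and $p$ fixed. We take the link to be canonical, $\mu'=V\circ\mu$, so that the log quasi-likelihood

$$Q(\beta)=\sum_{i=1}^n\Big\{y_ix_i^\top\beta-\int_0^{x_i^\top\beta}\mu(z)\,dz\Big\}$$

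is concave. A model is a set $\gamma\subseteq\{1,\dots,p\}$, and $\gamma+j$ means $\gamma\cup\{j\}$. Each model has a fixed prior probability $\pi(\gamma)>0$, and its coefficients have independent $N(0,s^2)$ priors. The model quasi-posterior is

$$\tilde\pi(\gamma\mid y)\propto\pi(\gamma)\tilde f_\gamma,\qquad \tilde f_\gamma=\int e^{Q(\beta_\gamma)/\hat\psi}\,N(d\beta_\gamma;0,s^2I).$$

All results also hold if $\tilde f_\gamma$ is replaced by its Laplace approximation at the mode. The quasi-posterior probability of inclusion (qPPI) of variable $j$ is $q_j=\sum_{\gamma\ni j}\tilde\pi(\gamma\mid y)$.

### 2.2 Choice of the dispersion

Put $w_i(\beta)=\mu'(x_i^\top\beta)$ and $H_n(\beta)=n^{-1}\sum_iw_i(\beta)x_ix_i^\top$. With subscripts $\gamma$ denoting subvectors and principal submatrices, the leverage of observation $i$ in model $\gamma$ is

$$h_i^\gamma(\beta)=n^{-1}w_i(\beta)\,x_{i\gamma}^\top \{H_n(\beta)_\gamma\}^{-1}x_{i\gamma}.$$

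Let $\hat\beta$ maximise $Q$ over $\mathbb R^p$. Let $\hat h_i$ be the full-model leverage at $\hat\beta$, and let $\hat r_i=\{y_i-\mu(x_i^\top\hat\beta)\}/w_i(\hat\beta)^{1/2}$. We compare the known, Pearson and leverage-weighted dispersions:

$$\text{(K)}\ \ \hat\psi=\psi^*,\qquad \text{(P)}\ \ \hat\psi=\frac1{n-p}\sum_i\hat r_i^2,\qquad \text{(W)}\ \ \hat\psi=\frac1p\sum_i\hat h_i\hat r_i^2 .$$

If (P) or (W) is undefined or zero, we set $\hat\psi=1$. Rule (P) is that of Hadj-Amar and Jewson (2026). Rule (W) is the magnitude adjustment proposed for composite likelihoods by Pauli et al. (2011) and Ribatet et al. (2012), applied to $Q$.

### 2.3 Motivating examples

**Example 1** (Linear regression). Take $\mu(z)=z$ and $V=1$, with Student-$t$ errors on $\alpha>2$ degrees of freedom.

**Example 2** (Clustered counts). Take $\mu(z)=e^z$ and $V(z)=z$. Let $y_i$ be the total size of a Poisson number of independent clusters. The cluster size $Y$ has $P(Y=k)\propto k^{-\alpha-1}$ for $k\ge1$, where $\alpha>2$, and the expected number of clusters is $\mu(x_i^\top\beta)/EY$. Then (1) holds exactly, with $\psi^*=EY^2/EY$.

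## 3 Calibration of inclusion probabilities

### 3.1 Definition

Fix $\beta^*$ with support $\gamma^*$, and a variable $j\notin\gamma^*$. Its conditional prior probability of being active is

$$\omega_j=\frac{\pi(\gamma^*+j)}{\pi(\gamma^*)+\pi(\gamma^*+j)}.$$

Let $\mathbb P_j$ be the following law. With probability $\omega_j$ draw $\beta_j\sim N(0,s^2)$, and otherwise set $\beta_j=0$. Keep the other coefficients at $\beta^*$, and generate the data from their true distribution. Checks of this kind go back to Monahan and Boos (1992).

We call a reported probability $q$ *calibrated* if, for every $J=[q',q'']$ with $0<q'<q''\le1$,

$$\frac{\mathbb P_j(\beta_j=0,\ q\in J)}{\mathbb E_j[(1-q)\,\mathbb I(q\in J)]}\longrightarrow1.\tag{2}$$

For $J=[q',1]$, this says that the actual and the reported probabilities of a false discovery agree to first order. For $q''<1$, it says that $\mathbb P_j(\beta_j\ne0\mid q\in J)-\mathbb E_j[q\mid q\in J]\to0$.

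We apply (2) to $q_j$ and to

$$q_j^\circ=\frac{\tilde\pi(\gamma^*+j\mid y)}{\tilde\pi(\gamma^*\mid y)+\tilde\pi(\gamma^*+j\mid y)},$$

which expresses the quasi-Bayes factor for adding variable $j$ as a probability.

### 3.2 The leverage exponent

For $j\notin\gamma$, let $a_i^2=n\{h_i^{\gamma+j}(\beta^*)-h_i^\gamma(\beta^*)\}$. These are the partial leverages of variable $j$ (Velleman and Welsch, 1981), scaled to have average one. With $h_i$ the full-model leverage at $\beta^*$ and $0/0=0$, set

$$g_i=\infty\ \text{ under (K)},\qquad g_i=a_i^2\ \text{ under (P)},\qquad g_i=\frac{p\,a_i^2}{nh_i}\ \text{ under (W)}.$$

The *leverage exponent* is

$$\lambda(j\mid\gamma)=\limsup_{n\to\infty}\frac{2\log M_n}{\log n}\in[0,1],\qquad M_n=\frac1n\sum_{i=1}^n\min\{e^{g_i/2},\sqrt n\}.\tag{3}$$

It equals 1 under (K). It equals 0 under (W), where $g_i\le p$.

Informally, a variable is included when its squared standardised score exceeds $\log n$. With tail index $\alpha$, observation $i$ has a residual of order $\sqrt n$ with probability about $n^{-\alpha/2}$. Since this residual also enters the dispersion estimate, it can add at most $g_i$ to the squared score. Such residuals therefore contribute about $n^{1-\alpha/2}M_n$ times the nominal probability of a false inclusion.

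## 4 Theoretical guarantees

The conditions and all proofs are given in the Supplementary Material. Condition A1 concerns the link and the design, and A2.1 is (1). Condition A2.2 bounds the tails of the standardised residuals by $z^{-\alpha}$, and A2.3 is a matching lower bound. Under A1, Examples 1 and 2 satisfy A2.1–3. Condition A2.4 is a uniform version of A2.2 with $\alpha=3$.

### 4.1 Calibration above the threshold

Let $H=\lim H_n(\beta^*)$, and define

$$\varsigma_j^2=\psi^*\,\frac{\det H_{\gamma^*}}{\det H_{\gamma^*+j}},\qquad c_j=\sqrt{\frac2\pi}\;\frac{\omega_j\varsigma_j}{s}.$$

**Theorem 1** (Calibration). *Assume A1 and A2.1–2, and use (K), (P) or (W). Suppose either that $\alpha>2+\lambda(j\mid\gamma)$ for every $\gamma\supseteq\gamma^*$ with $j\notin\gamma$, or that A2.4 holds. Then $q_j$ is calibrated. Moreover, for every compact interval $J\subset(0,1)$,*

$$\sqrt{n\log n}\ \mathbb P_j(\beta_j=0,\ q_j\in J)\to c_j\int_J\frac{dq}{q^2},\tag{4}$$

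$$\sqrt{n\log n}\ \mathbb P_j(\beta_j\ne0,\ q_j\in J)\to c_j\int_J\frac{dq}{q(1-q)},\tag{5}$$

*and (4) also holds for $J=[q',1]$. The same conclusions hold for $q_j^\circ$, for which $\alpha>2+\lambda(j\mid\gamma^*)$ suffices.*

The densities in (5) and (4) have ratio $q/(1-q)$, so the reported odds are asymptotically the true odds. The case A2.4 shows that three moments suffice for all three rules.

### 4.2 Overconfidence below the threshold

**Theorem 2** (Sharpness). *Assume A1 and A2.1–3, with $2<\alpha<2+\lambda$, where $\lambda=\lambda(j\mid\gamma^*)$. Let $J\subset(0,1)$ be a compact interval of positive length. Along any subsequence attaining the limit superior in (3),*

$$\mathbb P_j(\beta_j\ne0\mid q_j^\circ\in J)\le n^{-(2+\lambda-\alpha)/2+o(1)}.$$

*The same bound holds for $\min_{k\notin\gamma^*}\mathbb P_k(\beta_k\ne0\mid q_k\in J)$. In particular, $q_j^\circ$ and at least one qPPI are not calibrated.*

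Thus $2+\lambda(j\mid\gamma^*)$ is the exact threshold for the quasi-Bayes factor, for every design satisfying A1.

First-order asymptotics do not detect this transition. For every $\alpha>2$, all three rules give the usual $\chi^2$ limit for quasi-Bayes factors and the usual Gaussian limit for the coefficients (see Lemma A.1 and its proof, with Lemma A.2). Correct coverage therefore does not imply calibrated selection in the sense of (2).

### 4.3 Thresholds for common designs

Call $\alpha_c$ the *threshold* if, under A2.1–3, every $q_j$ with $j\notin\gamma^*$ is calibrated when $\alpha>\alpha_c$, and at least one is not when $2<\alpha<\alpha_c$.

In the last two rows below, the design is a typical realisation of i.i.d. rows. These consist of an active intercept and i.i.d. covariates distributed as $X$, where $X$ has mean zero, variance one and moments of all orders.

**Corollary 1** (Thresholds). *Assume A1 and that $\gamma^*$ is not the full model. Then $\alpha_c=3$ under (K) and $\alpha_c=2$ under (W). Under (P), the thresholds are as follows.*

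| Model and design | $\alpha_c$ under (P) |
|---|---|
| Any link, bounded covariates | $2$ |
| Linear, $P(\lvert X\rvert>z)=e^{-(\theta+o(1))z^2/2}$ with $\theta\ge0$ | $\max(2,\,3-\theta)$ |
| Log link, $X$ Gaussian, some slope nonzero | $3$ |

*For linear regression with an arbitrary design satisfying A1, the threshold for calibration at all $\beta^*$ is $2+\max_{\gamma,\,j\notin\gamma}\lambda(j\mid\gamma)$.*

Gaussian covariates have $\theta=1$, the smallest value at which the Pearson estimate saves a full moment in linear regression. Covariates with exponential tails have $\theta=0$, and it saves nothing. Under the log link the weights are lognormal, and it saves nothing even for Gaussian covariates.

The corollary covers the model in the $t_3$ simulation of Hadj-Amar and Jewson (2026), which lies outside their fourth moment condition.

### 4.4 Finite variance alone

Rule (W) needs only slightly more than a variance. The next result shows that this margin cannot be removed by a better estimate. Consider the location model $y_i=\beta_1+\varepsilon_i$, with $p=1$, $V=1$, $\gamma^*=\emptyset$ and i.i.d. centred errors.

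**Theorem 3** (Two moments are not enough). *Let $\hat\psi_n(y)>0$ be statistics that are unchanged when a constant is added to every $y_i$. Suppose that:*

*(i) $\sup_nE\hat\psi_n<\infty$ for every error law with finite variance;*

*(ii) $P(|\hat\psi_n-\operatorname{var}\varepsilon_1|>\delta)=O(n^{-1/2})$ for every $\delta>0$ and every compactly supported error law with a density.*

*Then there is a fixed error law with mean zero and finite variance such that*

$$\liminf_{n\to\infty}\ \mathbb P_1(\beta_1\ne0\mid q_1\in J)=0$$

*for every compact interval $J\subset(0,1)$ of positive length.*

Both (P) and (W) satisfy these hypotheses. The construction hides a small shift behind a rare compensating atom, a device due to Bahadur and Savage (1956), and repeats it at infinitely many scales.

## 5 Discussion

The dispersion estimate in a quasi-posterior does two jobs. It fixes the scale, for which any consistent estimate will do. It also discounts the evidence created by a single large residual, and this second job decides whether inclusion probabilities are calibrated. Rule (W) does both, and adopting it changes only the number supplied to the sampler.

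The results have several limits. The boundary $\alpha=2+\lambda$ is not decided in general. When $\lambda(j\mid\gamma)$ varies with $\gamma$, Theorems 1 and 2 can leave a gap for the marginal qPPIs at a particular $\beta^*$, although they leave none for $q_j^\circ$. We assume fixed $p$, a canonical link and a correct variance function. Finally, the exponent in Theorem 2 is below $1/2$, and we have not studied the sample sizes at which the failure becomes visible.

---

# Supplementary Material

## A Proofs of Theoretical Results

### A.1 Notation

Write $L=\log n$, $\bar\Phi=1-\Phi$ and $\operatorname{expit}=\operatorname{logit}^{-1}$. Statements are for large $n$, and $C,c$ are positive constants that may change from line to line. All $O$ and $o$ bounds are deterministic and uniform over the indices, parameters and events under consideration. A quantity is *negligible* if it is $O(n^{-1/2-c})$.

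Fix $j\notin\gamma^*$. Let $P_t$ be the law of the data at $\beta=\beta^*+te_j$, where $|t|\le s\sqrt{2L}$. With $w_i$ and $H_n$ evaluated at $\beta$, put

$$\epsilon_i=\frac{y_i-\mu(x_i^\top\beta)}{\sqrt{\psi^*w_i}},\qquad v_i=\sqrt{w_i}\,H_n^{-1/2}x_i,\qquad m=t\sqrt{n/\psi^*}\,H_n^{1/2}e_j,$$

$$Z=\frac1{\sqrt n}\sum_iv_i\epsilon_i,\qquad U^2=b_0+\frac1n\sum_ib_i\epsilon_i^2,\qquad T=\frac{Z+m}U.$$

Here $(b_0,b_i)$ is $(1,0)$ under (K), $(0,1)$ under (P) and $(0,|v_i|^2/p)$ under (W). Since $\sum_iv_iv_i^\top=nI$, we have $b_i\le n$, $E|Z|^2=p$ and $EU^2=1$. Hence the event

$$\mathcal G=\{|Z|+U\le n^{0.3}\}$$

has $P_t(\mathcal G^c)=O(n^{-0.6})$, which is negligible.

Let $\Pi_\gamma$ be the orthogonal projection onto the span of $\{H_n^{1/2}e_k:k\in\gamma\}$. Let $u_{k|\gamma}$ be the unit vector in the direction $(I-\Pi_\gamma)H_n^{1/2}e_k$, and write $u_k=u_{k|\gamma^*}$. Since $|\Pi_\gamma v_i|^2=nh_i^\gamma(\beta)$, at $t=0$ we have $a_i^2=(u_{j|\gamma}^\top v_i)^2$. Under (P) and (W), $g_i=a_i^2/b_i$.

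For $\gamma\supseteq\gamma^*$, with $d=|\gamma\setminus\gamma^*|$, define

$$\Omega_\gamma=\kappa_\gamma\Big(\frac U{\sqrt n}\Big)^{d}e^{|(\Pi_\gamma-\Pi_{\gamma^*})T|^2/2},\qquad \kappa_\gamma=\frac{\pi(\gamma)}{\pi(\gamma^*)}\Big(\frac{\psi^*}{s^2}\Big)^{d/2}\Big(\frac{\det H_{\gamma^*}}{\det H_\gamma}\Big)^{1/2}.$$

Put $\bar q_k=\sum_{\gamma\ni k}\Omega_\gamma/\sum_\gamma\Omega_\gamma$, with both sums over $\gamma\supseteq\gamma^*$. A subscript $+$ stands for $\gamma^*+j$, so that $\kappa_+=\omega_j\varsigma_j/\{(1-\omega_j)s\}$. Finally, let

$$\ell(z)=\tfrac12(z^2-L)+\log\kappa_+.$$

### A.2 Regularity Conditions

**Assumption A1** (Link and design).

- **A1.1** The function $\mu$ is $C^2$ on $\mathbb R$, with $\mu'=V\circ\mu>0$ and $|\mu''|\le K\mu'$ for some $K\ge0$.
- **A1.2** $\max_i|x_i|\le n^{o(1)}$ and $K\max_i|x_i|=o(\log n)$.
- **A1.3** $H_n(\beta^*)$ converges, and $n^{-1}\sum_{i:|x_i|\le C}x_ix_i^\top\succeq C^{-1}I$ for some $C$.

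**Assumption A2** (Data). Here $\alpha>2$ and $C_n=n^{o(1)}$. The conditions are imposed for each $j\notin\gamma^*$.

- **A2.1** For every real $t$, the $y_i$ are independent and satisfy (1) at $\beta^*+te_j$. Their laws may otherwise depend on $n$, on $i$ and measurably on $t$.
- **A2.2** $P_t(|\epsilon_i|>z)\le C_nz^{-\alpha}$ for all $z>0$ and $|t|\le1$.
- **A2.3** $P_0(z\le\epsilon_i\le z+n^{1/4})\ge C_n^{-1}n^{1/4}z^{-\alpha-1}$ for $n^{1/4}\le z\le n$.
- **A2.4** A2.2 holds with $\alpha=3$ and bounded $C_n$, and $n^{-1}\sum_iw_i(\beta^*)^{3/2}|x_i|^3=O(1)$.

Condition A1.1 is the self-concordance condition of Bach (2010). It holds for the identity link with $K=0$, and for the log and logit links with $K=1$.

It makes $\log\mu'$ a $K$-Lipschitz function. Hence A1 implies that $H$ is positive definite and that

$$n^{-o(1)}I\preceq H_n\preceq e^{O(L^2)}I\qquad\text{for }|t|\le s\sqrt{2L}.\tag{6}$$

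For $|t|\le1$, it also implies that $w_i$, $1/w_i$, $|v_i|$ and $b_i$ are at most $n^{o(1)}$.

Example 1 clearly satisfies A2.1–3. In Example 2, let $N_i$ be the number of clusters. A union bound gives $P(y_i>z)\le Cz^{-\alpha}EN_i^{1+\alpha}$, which yields A2.2. For A2.3, split $y_i=y'+y''$ into independent compound Poisson parts, where $y''$ has rate $\min(1,EN_i)$. Then use $P(y'\le2Ey_i)\ge1/2$ and $P(y''=k)\ge n^{-o(1)}k^{-\alpha-1}$.

### A.3 Proofs of preliminary results

#### A.3.1 Expansion of the marginal quasi-likelihood

The first lemma is deterministic. It allows $U$ to be large, because the event that $\hat\psi$ is far from $\psi^*$ need not be negligible.

**Lemma A.1.** *Assume A1. There is a sequence $\Delta_n=n^{o(1)}$ such that the following hold on $\mathcal G$.*

*(i) If $\sqrt n|\beta_k|\ge\Delta_n(1+U+|Z|)$, $k\notin\gamma$, and $\gamma'$ contains the support of $\beta$, then $\tilde f_\gamma/\tilde f_{\gamma'}\le e^{-L^3}$.*

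*(ii) If $|t|\le1$, $U\ge1/2$ and $|Z|+|m|\le n^{0.05}U$, then $\tilde\pi(\gamma\mid y)/\tilde\pi(\gamma^*\mid y)=(1+o(1))\Omega_\gamma$ for all $\gamma\supseteq\gamma^*$. Moreover, for $k\notin\gamma^*$,*

$$q_k=\operatorname{expit}\{\operatorname{logit}\bar q_k+o(1)\}+O(e^{-L^3}).$$

*Proof.* Put $\hat\sigma^2=\hat\psi/\psi^*$ and

$$\beta(h)=\beta+\sqrt{\psi^*/n}\,H_n^{-1/2}h,\qquad \mathcal L(h)=\{Q(\beta(h))-Q(\beta)\}/\psi^*.$$

After removing a factor common to all models, $\tilde f_\gamma$ is the prior mean of $e^{\mathcal L/\hat\sigma^2}$. The function $\mathcal L$ is strictly concave, with $\mathcal L(0)=0$, $\nabla\mathcal L(0)=Z$ and Hessian $-n^{-1}\sum_i\{w_i(\beta(h))/w_i\}v_iv_i^\top$. By A1 and (6), for $|h|\le5n^{0.35}$,

$$\frac{w_i(\beta(h))}{w_i}=1+O(n^{-0.49}|h|),\qquad \mathcal L(h)=Z^\top h-\tfrac12|h|^2+O(n^{-0.49}|h|^3).\tag{7}$$

So on $\mathcal G$ the maximiser $h^\dagger$ exists and $|h^\dagger|\le3|Z|$. By (7) and the mean value theorem,

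$$\frac{\hat r_i}{\sqrt{\psi^*}}=\{1+O(n^{-0.19})\}\epsilon_i+O\Big(\frac{|v_i^\top h^\dagger|}{\sqrt n}\Big),\qquad \hat h_i=\{1+O(n^{-0.19})\}\frac{|v_i|^2}n.$$

Before any replacement of a zero estimate by one, the triangle inequality in the $b_i$-weighted norm gives

$$|\hat\sigma-U|\le Cn^{-0.19}U+C|Z|\max_i\sqrt{b_i/n}.\tag{8}$$

In all cases, therefore, $\hat\sigma\le C(1+U+|Z|)$.

(i) Let $R=L^2(1+U+|Z|)$. By (6), we can choose $\Delta_n$ so that every parameter in model $\gamma$ has $|h|\ge R$. By (7), $\mathcal L\le-R^2/4$ on the sphere $|h|=R$, and by concavity the same holds outside it.

In model $\gamma'$, consider the set $|h|\le\min(\hat\sigma^2,1)/n$. On this set $\mathcal L\ge-\hat\sigma^2$, and by (6) its prior mass is at least $e^{-O(L^2)}\min(\hat\sigma,1)^{2p}$. Thus

$$\log(\tilde f_\gamma/\tilde f_{\gamma'})\le O(L^2)+2p\log^+(1/\hat\sigma)-R^2/(4\hat\sigma^2).$$

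The claim follows because $R^2/\hat\sigma^2\ge cL^4\max(1,\hat\sigma^{-2})$.

(ii) Now (8) gives $\hat\sigma/U=1+O(n^{-0.19})$. Also $|m|\le n^{0.35}$, so $H_n\to H$ by (7). Substitute $h=U\xi-m$. Then $\xi=0$ corresponds to $\beta^*$, and model $\gamma$ corresponds to the range of $\Pi_\gamma$. On the ball $|\xi|\le4n^{0.05}$, (7) gives

$$S(\xi):=\hat\sigma^{-2}\{\mathcal L(U\xi-m)-\mathcal L(-m)\}=T^\top\xi-\tfrac12|\xi|^2+O(n^{-0.04}).$$

On its boundary $S\le-3n^{0.1}$, so concavity gives $S(\xi)\le-\frac34n^{0.05}|\xi|$ outside it. The prior density is bounded, and on the ball it is $1+o(1)$ times its value at $\beta^*$.

The integral is therefore $1+o(1)$ times the product of three factors: that prior value, the Jacobian $(U\sqrt{\psi^*/n})^{|\gamma|}(\det H_\gamma)^{-1/2}$, and the Gaussian integral $(2\pi)^{|\gamma|/2}e^{|\Pi_\gamma T|^2/2}$. Taking ratios gives $\Omega_\gamma$. By (i), the models not containing $\gamma^*$ have total mass $O(e^{-L^3})$.

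For the Laplace approximation, the upper bound in (i) holds because the negative Hessian of the log integrand is at least $s^{-2}I$. Comparing the log integrand with its value at $\beta$ puts the mode of model $\gamma'$ in $|h|\le R$, where (6) and (7) give the lower bound. In (ii) the mode lies in the ball, where the negative Hessian in $\xi$ is $I+o(1)$, so the same three factors appear. ∎

#### A.3.2 Truncated sums

We use the following consequence of Feller (1943). For independent centred variables $\xi_i$ with total variance one and $|\xi_i|\le d_n\to0$,

$$P\Big(\sum_i\xi_i>z\Big)=\bar\Phi(z)\{1+O((1+z)^3d_n)\},\qquad 0\le z\le d_n^{-1/3}.\tag{9}$$

Fix a sufficiently small $\eta>0$ and put $\tau=n^{1/2-\eta}$. Call $\mathcal O=\{i:|\epsilon_i|>\tau\}$ the set of outliers. Under A2.2, $\sum_iP_t(i\in\mathcal O)\le n^{-c}$, so $P_t(|\mathcal O|>k_0)\le1/n$ for some constant $k_0$.

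For a set $D$ of observations, define $Z_D$ and $U_D$ as $Z$ and $U$, but with $\epsilon_i$ replaced by zero for $i\in D\cup\mathcal O$. They are independent of $(\epsilon_i)_{i\in D}$.

**Lemma A.2.** *Assume A1 and A2.1–2. Uniformly over $|t|\le1$ and sets $D$ of bounded size:*

*(i) $P_t(|U_D-1|>n^{-c})\le n^{-10}$.*

*(ii) For unit vectors $u$ and $0\le z\le L$, $P_t(u^\top Z_D>z)=\bar\Phi(z)\{1+O(n^{-c})\}$. This remains true if the event is intersected with $\{\mathcal O\subseteq D\}$.*

*(iii) For $0\le z\le2\sqrt L$, $P_t(|Z_D|>z)\le n^{o(1)}e^{-z^2/2}$.*

*(iv) For fixed $\delta\in(0,1)$ and vectors $z$ with $|z|\le\sqrt L$,*

$$P_t(|Z_D-z|\le\delta\sqrt L,\ \mathcal O\subseteq D)\ge n^{-o(1)}e^{-|z|^2/2}.$$

*Proof.* Truncation changes the first two moments of $\epsilon_i$ by at most $n^{o(1)}\tau^{1-\alpha}$ and $n^{o(1)}\tau^{2-\alpha}$. For small $\eta$, it follows that $EU_D^2=1+O(n^{-c})$, and that $u^\top Z_D$ has mean $O(n^{-c})$ and variance $1+O(n^{-c})$. The random summands of $U_D^2$ lie in $[0,n^{-2\eta+o(1)}]$, and those of $u^\top Z_D$ are at most $n^{-\eta+o(1)}$ in absolute value. Bernstein's inequality gives (i), and (9) gives the first part of (ii).

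For the second part of (ii), sum over $l\notin D$ the identity

$$P_t(u^\top Z_D>z,\ l\in\mathcal O)=P_t(l\in\mathcal O)\,P_t(u^\top Z_{D\cup\{l\}}>z).$$

Part (iii) follows by applying (ii) on an arbitrarily fine finite net of the sphere.

For (iv), take a unit vector $u$ with $z=|z|u$. If $u^\top Z_D>|z|$ and $|Z_D|^2\le|z|^2+\delta^2L$, then $|Z_D-z|^2\le\delta^2L$. Now subtract the bound (iii) from (ii). ∎

#### A.3.3 The contribution of an active variable

**Lemma A.3.** *Assume A1 and A2.1–2, with any $\alpha>2$. If $f$ is Lipschitz on $[0,1]$, vanishes near 0, and has $f(1)=0$, then*

$$\sqrt{nL}\ \mathbb E_j[f(q_j)\,\mathbb I(\beta_j\ne0)]\to c_j\int_0^1\frac{f(q)}{q(1-q)}\,dq.$$

*The same holds for $q_j^\circ$.*

*Proof.* **Large coefficients.** Fix $\delta\in(0,0.01)$. The slab gives mass at most $2/n$ to $|t|>s\sqrt{2L}$. For the other $t$, Lemma A.1(i) and Markov's inequality give

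$$E_t|f(q_j)|\le C\{n^{-0.6}+\Delta_n^2/(nt^2)\}.$$

So the range $|t|>n^{-1/2+\delta}$ contributes negligibly.

**Reduction to two models.** Let $|t|\le n^{-1/2+\delta}$. Since $H$ is positive definite, there is $\rho\in(0,1)$ such that

$$|\Pi_\gamma u_j|\le\rho\qquad\text{for all }\gamma\supseteq\gamma^*\text{ with }j\notin\gamma.\tag{10}$$

Fix $0<\zeta<(1-\rho)/4$. By Lemma A.2, outside an event of probability $O(n^{-c_1})$ we have $\mathcal O=\emptyset$, $|U-1|\le n^{-c_1}$ and $|Z|\le\zeta\sqrt L$. Here $c_1>0$ is a small constant that does not depend on $\delta$. Lemma A.1(ii) then applies.

Write $T_j=u_j^\top T$. Since $m$ lies in the range of $\Pi_+$, the vector $(I-\Pi_{\gamma^*})T$ is within $2\zeta\sqrt L$ of $T_ju_j$. Hence $\Omega_\gamma=o(\Omega_+)$ whenever $\gamma\supsetneq\gamma^*+j$.

If $\gamma\supsetneq\gamma^*$ and $j\notin\gamma$, then $N:=|(\Pi_\gamma-\Pi_{\gamma^*})T|\le\rho|T_j|+2\zeta\sqrt L$. When $N\le\sqrt L/2$, we have $\Omega_\gamma=o(1)$. Otherwise $|T_j|\ge(1-4\zeta)N/\rho$, and $\Omega_\gamma/\Omega_+\le n^{-c_1}$ after decreasing $c_1$.

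Thus $(1-\bar q_j)/\bar q_j=(1+o(1))/\Omega_++O(n^{-c_1})$, and

$$q_j=\operatorname{expit}\{\ell(T_j)+o(1)\}+O(n^{-c_1}).\tag{11}$$

For $q_j^\circ$, (11) is immediate from Lemma A.1(ii).

**Integration over the slab.** By (7), $u_j^\top m=t\sqrt n/\varsigma_{jn}+O(n^{-0.4})$, where $\varsigma_{jn}\to\varsigma_j$ is computed from $H_n(\beta^*)$. By Lemma A.2, the law of $T_j$ is therefore within Kolmogorov distance $O(n^{\delta-c_1})$ of $N(t\sqrt n/\varsigma_{jn},1)$. Choose $\delta<c_1/2$, so that errors of this size are negligible after integration over $|t|\le n^{-1/2+\delta}$.

Let $\phi_0(r)=e^{-r}\mathbb I(r\ge r_0)$, and let $\phi$ be any function of bounded variation with $|\phi|\le C\phi_0$. The variation of $\phi\circ\ell$ is bounded uniformly in $n$. Replacing $T_j$ by its normal approximation and applying Fubini's theorem gives

$$\int_{|t|\le n^{-1/2+\delta}}E_t\phi(\ell(T_j))\,N(dt;0,s^2)=\frac{\varsigma_j}{s\sqrt{2\pi n}}\Big\{\int\phi(\ell(z))\,dz+o(L^{-1/2})\Big\}.$$

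Changing variables,

$$\int\phi(\ell(z))\,dz=\int_{r_0}^\infty\frac{2\phi(r)\,dr}{\sqrt{L+2r-2\log\kappa_+}}=\frac2{\sqrt L}\Big\{\int\phi(r)\,dr+o(1)\Big\}.$$

Apply this with $\phi=f\circ\operatorname{expit}$ and a sufficiently negative $r_0$. The $o(1)$ term in (11) changes $f(q_j)$ by $o(1)\phi_0(\ell(T_j))$, which the case $\phi=\phi_0$ controls. Multiplying by $\omega_j$ and substituting $r=\operatorname{logit}q$ completes the proof. ∎

### A.4 Proof of Theorem 1

Lemma A.3 gives (5), on approximating the indicator of $J$ from above and below. For (4), set $t=0$, so that $m=0$, and fix $q'\in(0,1)$. By Lemma A.2, outside a negligible event,

$$\mathcal G\text{ holds},\qquad|\mathcal O|\le k_0,\qquad|U_\emptyset-1|\le n^{-c},\qquad|Z_\emptyset|^2\le3L/2.\tag{12}$$

We work on (12). On $\{\mathcal O=D\}$ we have $Z_D=Z_\emptyset$ and $U_D=U_\emptyset\le U$.

Whenever Lemma A.1(ii) applies, $q_j\ge q'$ forces $\Omega_{\gamma+j}\ge c\,\Omega_\gamma$ for some $\gamma\supseteq\gamma^*$ with $j\notin\gamma$. This gives

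$$(u_{j|\gamma}^\top T)^2\ge L-2\log U-C.\tag{13}$$

For $q_j^\circ$, only $\gamma=\gamma^*$ is needed.

**Step 1: outliers, when $\alpha>2+\lambda$.** We show that $P_0(q_j\ge q',\ \mathcal O\ne\emptyset)$ is negligible. Under (K) we have $\alpha>3$, and $P_0(\mathcal O\ne\emptyset)$ is itself negligible for small $\eta$.

Under (P) or (W), the Cauchy–Schwarz inequality gives, on $\{\mathcal O=D\}$ and for every unit vector $u$,

$$(u^\top T)^2\le\frac{(u^\top Z_D)^2}{U_D^2}+\sum_{i\in D}\frac{(u^\top v_i)^2}{b_i}.\tag{14}$$

In particular $|T|\le n^{o(1)}$, so Lemma A.1(ii) applies. Also

$$U\le W_D:=2\prod_{i\in D}\big(1+\sqrt{b_i/n}\,|\epsilon_i|\big).$$

With $g_i$ defined from $(j,\gamma)$, (13) and (14) imply

$$(u_{j|\gamma}^\top Z_D)^2\ge(1-n^{-c})^2\Big(L-2\log W_D-\sum_{i\in D}g_i-C\Big)_+ .$$

Condition on $(\epsilon_i)_{i\in D}$. By Lemma A.2(ii), this inequality has probability at most

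$$C\min\Big\{1,\ \frac{W_D}{\sqrt n}\prod_{i\in D}e^{g_i/2}\Big\}\le\frac{CW_D}{\sqrt n}\prod_{i\in D}\min\{e^{g_i/2},\sqrt n\}.$$

By A2.2, $E[(1+\sqrt{b_i/n}\,|\epsilon_i|)\,\mathbb I(|\epsilon_i|>\tau)]\le n^{o(1)}\tau^{-\alpha}$. Integrating over the outliers and summing over nonempty $D$ therefore gives the bound

$$\frac C{\sqrt n}\sum_{k=1}^{k_0}\big(n^{1+o(1)}\tau^{-\alpha}M_n\big)^k.$$

The term in parentheses is at most $n^{\{2+\lambda(j\mid\gamma)-\alpha\}/2+\alpha\eta+o(1)}$. So the bound is negligible for small $\eta$, for each of the finitely many $\gamma$.

**Step 1′: outliers, under A2.4.** Take $\eta<1/24$. Then $P_0(|\mathcal O|\ge2)=O(n^{-1+6\eta})$ is negligible, and

$$P_0\Big(\max_i(1+|v_i|)|\epsilon_i|>\tfrac14\sqrt{nL}\Big)=O(n^{-1/2}L^{-3/2}).$$

Outside these events, $\mathcal O\neq\emptyset$ means $\mathcal O=\{i\}$ for some $i$, with $|Z-Z_{\{i\}}|\le\sqrt L/4$ and $U\le\sqrt L$. Lemma A.1(ii) applies, and (13) forces $|Z_{\{i\}}|>\sqrt L/2$. By independence and Lemma A.2(iii), this has total probability at most $n^{1+o(1)}\tau^{-3}n^{-1/8}$, which is negligible. Hence $P_0(q_j\ge q',\ \mathcal O\ne\emptyset)=o((nL)^{-1/2})$.

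**Step 2: no outliers.** Let $\mathcal O=\emptyset$. By (12), Lemma A.1(ii) applies, and $\Omega_\gamma=o(1)$ whenever $|\gamma\setminus\gamma^*|\ge2$.

For $k\notin\gamma^*+j$, (10) gives $|u_j^\top u_k|\le\rho$. Suppose that $|u_j^\top Z|$ and $|u_k^\top Z|$ both exceed $(1-\zeta)\sqrt L$. Then the component of $Z$ along one of the directions $\pm u_j\pm u_k$ exceeds $(1-\zeta)\sqrt{2L/(1+\rho)}$. For small $\zeta$ this event is negligible, by Lemma A.2(ii).

Otherwise, either $\Omega_+=o(1)$, or $\Omega_{\gamma^*+k}=o(1)$ for all $k\notin\gamma^*+j$. In both cases

$$q_j=\frac{\Omega_+}{1+\Omega_+}+o(1)=\operatorname{expit}\ell(u_j^\top Z)+o(1),$$

and the same holds for $q_j^\circ$. For fixed $r$, Lemma A.2(ii) gives

$$P_0(\ell(u_j^\top Z)>r,\ \mathcal O=\emptyset)\sim2\bar\Phi\big(\sqrt{L+2r-2\log\kappa_+}\big)\sim\sqrt{\frac2\pi}\,\frac{\kappa_+e^{-r}}{\sqrt{nL}}.$$

The factor $e^{-r}$ is continuous in $r$, so the $o(1)$ term is harmless. Together with Step 1 or 1′, this gives

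$$\sqrt{nL}\,(1-\omega_j)P_0(q_j\ge q')\to c_j\frac{1-q'}{q'}=c_j\int_{q'}^1\frac{dq}{q^2},$$

which proves (4).

**Step 3: calibration.** Apply Lemma A.3 to Lipschitz upper and lower approximations of $(1-q)\mathbb I(q\in J)$, and use (4). After multiplication by $\sqrt{nL}$, the denominator of (2) tends to

$$c_j\int_J\Big\{\frac1q+\frac{1-q}{q^2}\Big\}dq=c_j\int_J\frac{dq}{q^2}.$$

By (4), the numerator has the same limit. ∎

### A.5 Proof of Theorem 2

We find a set of configurations of $n-1$ residuals on which increasing the remaining residual carries an inclusion probability from near 0 to near 1.

Set $t=0$ and work along the subsequence. Since $\lambda>0$, the rule is (K) or (P). Fix $\zeta\in(0,\lambda)$, and put $a_i=u_j^\top v_i$, $\bar g_i=\min(g_i,L)$ and

$$\mathcal I=\{i:\bar g_i\ge\zeta L,\ |a_i|\ge1/2\}.$$

Then

$$\sum_{i\in\mathcal I}e^{\bar g_i/2}\ge n^{1+\lambda/2-o(1)}.\tag{15}$$

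Under (P), this holds because the omitted terms sum to at most $n^{1+\zeta/2}$. Under (K), it holds because $\sum_ia_i^2=n$ and $\max_i|a_i|\le n^{o(1)}$ give $|\mathcal I|\ge n^{1-o(1)}$.

**Step 1: a target configuration.** Fix $i\in\mathcal I$. When $\mathcal O=\{i\}$ and $\epsilon_i=\nu\sqrt n$,

$$U^2=U_{\{i\}}^2+b_i\nu^2,\qquad T=(Z_{\{i\}}+\nu v_i)/U.\tag{16}$$

Let $z_i=\operatorname{sign}(a_i)\{(1+\zeta/2)L-\bar g_i\}^{1/2}$, so that $\zeta L/2\le z_i^2\le(1-\zeta/2)L$. Put $\nu_i=\sqrt{\bar g_i}/|z_i|$ under (P), and $\nu_i=4\sqrt L$ under (K). In both cases $b_i\nu_i^2\le2/\zeta$ and

$$\frac{|z_i+\nu_ia_i|}{\sqrt{1+b_i\nu_i^2}}\ge\sqrt{(1+\zeta/2)L}.$$

Suppose that $|U_{\{i\}}-1|\le n^{-c}$ and $Z_{\{i\}}=z_iu_j+\sqrt L\,\xi$ with $|\xi|<\zeta/10$. Then:

- at $\nu=2n^{-\eta}$ we have $|T|\le(1-\zeta/11)\sqrt L$, so $\Omega_\gamma\to0$ for every $\gamma\supsetneq\gamma^*$;
- at $\nu=\nu_i$ we have $|u_j^\top T|\ge(1+\zeta/11)\sqrt L$, so $\Omega_+\to\infty$.

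**Step 2: removing ties between models.** At $\nu=\nu_i$, for distinct $\gamma,\gamma'\supseteq\gamma^*$,

$$\frac2L\log\frac{\Omega_\gamma}{\Omega_{\gamma'}}=(1+o(1))R_{\gamma\gamma'}(\xi)+o(1).$$

Here $R_{\gamma\gamma'}$ is a nonrandom quadratic polynomial. Its quadratic part has matrix $(\Pi_\gamma-\Pi_{\gamma'})/(1+b_i\nu_i^2)$, whose norm is bounded away from zero.

Finitely many nonzero polynomials have a common non-root in any open ball. The tuples of polynomials of degree at most two with unit coefficient norms form a compact set. Hence there is $\delta>0$, independent of $n$ and $i$, and a ball $B_i\subset\{|\xi|<\zeta/10\}$ of radius $\delta$, on which every $|R_{\gamma\gamma'}|\ge\delta$.

For $\xi\in B_i$ and $\nu=\nu_i$, a single $\Omega_\gamma$ therefore exceeds all the others by a diverging factor. By Step 1, this model is not $\gamma^*$.

The event

$$\mathcal E_i=\{\xi\in B_i,\ |U_{\{i\}}-1|\le n^{-c},\ \mathcal O\subseteq\{i\}\}$$

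is independent of $\epsilon_i$. On $B_i$ we have $|z_iu_j+\sqrt L\,\xi|^2\le z_i^2+\zeta L/4$. So Lemma A.2(i) and (iv) give

$$P_0(\mathcal E_i)\ge n^{-1/2-\zeta}e^{\bar g_i/2}.\tag{17}$$

**Step 3: crossing the interval $J$.** On $\mathcal E_i$, regard $\Lambda(\nu)=\max_{k\notin\gamma^*}\operatorname{logit}\bar q_k$ as a function of $\nu$ through (16). By Steps 1 and 2, it tends to $-\infty$ at $2n^{-\eta}$ and to $+\infty$ at $\nu_i$. Between these points its Lipschitz constant is at most $n^{o(1)}$.

So $\Lambda$ lies in the middle third of $\operatorname{logit}J$ on a subinterval of length at least $n^{-o(1)}$. There Lemma A.1(ii) applies, and $q_k\in J$ for some $k\notin\gamma^*$. The corresponding values of $\epsilon_i$ form an interval of length at least $n^{1/2-o(1)}$ inside $[2\tau,4\sqrt{nL}]$. By A2.3, its conditional probability is at least $n^{-\alpha/2-o(1)}$.

The events $\{\mathcal O=\{i\}\}$ are disjoint. Summing over $i\in\mathcal I$, using (15) and (17), and letting $\zeta\downarrow0$, we obtain

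$$\max_{k\notin\gamma^*}P_0(q_k\in J)\ge n^{-1/2+(2+\lambda-\alpha)/2-o(1)}.$$

Taking $\Lambda=\log\Omega_+$ instead gives the same bound for $P_0(q_j^\circ\in J)$.

By Lemma A.3, $\mathbb P_k(\beta_k\ne0,\ q_k\in J)=O(n^{-1/2})$ for every $k\notin\gamma^*$, and likewise for $q_j^\circ$. Bayes' rule gives the stated bounds. Along a further subsequence, the ratio in (2) is then at least $(1-o(1))/(1-\min J)$, so calibration fails. ∎

### A.6 Proof of Corollary 1

When $\lambda(j\mid\gamma)$ has a common value $\lambda$ for all $\gamma\supseteq\gamma^*$ and $j\notin\gamma$, Theorems 1 and 2 give $\alpha_c=2+\lambda$. This covers (K) and (W). It also covers (P) with bounded covariates, where the $a_i$ are bounded.

In linear regression, $\lambda(j\mid\gamma)$ does not depend on $\beta^*$. The last assertion of the corollary follows by taking $\gamma^*$ in Theorem 2 to be a maximising model.

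For the two random designs, $w_i$ and $x_i$ have moments of all orders. So, almost surely, A1 holds, $H_n(\beta^*)=H+O(n^{-1/3})$ and $\max_i\sqrt{w_i}|x_i|\le n^{o(1)}$.

For $j\notin\gamma^*$, the covariate $x_{ij}$ is centred and independent of $w_i$ and the other covariates. Hence $H_{jk}=0$ for $k\ne j$, and $H_{jj}=Ew_1$. For every $\gamma$ not containing $j$, it follows that, uniformly in $i$,

$$|a_i|=A_i+o(1),\qquad A_i=|x_{ij}|\sqrt{w_i/Ew_1}.$$

Replacing $|a_i|$ by $A_i$ changes $M_n$ by a factor $n^{o(1)}$.

If $P(A_1>z)=e^{-(\theta+o(1))z^2/2}$, then

$$E\min\{e^{A_1^2/2},\sqrt n\}=1+\int_1^{\sqrt n}z^{-\theta+o(1)}\,dz=n^{(1-\theta)_+/2+o(1)}.$$

The summands lie in $[1,\sqrt n]$. By Chernoff's bound, their average is within a factor two of this mean, except with probability $2e^{-c\sqrt n}$. The Borel–Cantelli lemma gives $\lambda=(1-\theta)_+$ almost surely.

In the linear case $A_i=|x_{ij}|$. Under the log link, $w_1$ is a nondegenerate lognormal variable, so $P(A_1>z)\ge e^{-O(\log^2z)}$ and $\theta=0$. ∎

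### A.7 Proof of Theorem 3

Put $Y=\sqrt n\,\bar y$. Direct integration gives

$$\operatorname{logit}q_1=\operatorname{logit}\omega_1-\frac12\log\Big(1+\frac{ns^2}{\hat\psi}\Big)+\frac{Y^2}{2\hat\psi}\cdot\frac{ns^2}{ns^2+\hat\psi}.\tag{18}$$

**Step 1: an active coefficient.** If $q_1\in J$ and $\hat\psi\le n$, then (18) gives $Y^2\le C(1+\hat\psi)L$. By shift invariance, $\hat\psi$ is a function of the errors. Given the errors and $\beta_1\ne0$, the density of $Y$ is at most $1/(s\sqrt{2\pi n})$. By hypothesis (i), for every error law with finite variance,

$$\mathbb P_1(\beta_1\ne0,\ q_1\in J)\le C\sqrt{L/n}\;E\sqrt{1+\hat\psi}+P(\hat\psi>n)=O(\sqrt{L/n}).\tag{19}$$

**Step 2: a perturbation at one scale.** Let $\varepsilon$ be a bounded centred variable with a density and variance $\sigma^2$. Fix $J$ and $\delta\in(0,1/8]$. We claim that for all large $n$ there is a bounded centred variable $\xi$, independent of $\varepsilon$, such that

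$$\operatorname{var}\xi\le16\delta\sigma^2,\qquad E|\xi|\le\sigma\sqrt{L/n},\qquad P_0(q_1\in J)\ge n^{-1/2+\delta},\tag{20}$$

where the probability is computed with errors distributed as $\varepsilon+\xi$.

First take a sample from the law of $\varepsilon$. By (9) and hypothesis (ii), the event

$$1-3\delta\le\frac Y{\sigma\sqrt L}\le1-\delta,\qquad\Big|\frac{\hat\psi^{1/2}}\sigma-1\Big|\le\frac\delta2$$

has probability at least $n^{-(1-3\delta)^2/2-o(1)}$.

Adding $b/\sqrt n$ to every observation adds $b$ to $Y$ and leaves $\hat\psi$ unchanged. On the event above, (18) shows that $q_1\in J$ for an interval of shifts $b\in[0,4\delta\sigma\sqrt L]$ of length at least $c/\sqrt L$. By Fubini's theorem, some nonrandom $b$ in this range gives $q_1\in J$ with probability at least $n^{-(1-3\delta)^2/2-o(1)}$.

Put $\nu=\delta L/n$. Let $\xi=b/\sqrt n$ with probability $1-\nu$, and $\xi=-b(1-\nu)/(\nu\sqrt n)$ otherwise. Then $\xi$ is centred, and the first two bounds in (20) hold. All $n$ copies of $\xi$ equal $b/\sqrt n$ with probability $n^{-\delta-o(1)}$. The third bound follows because

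$$-\tfrac12(1-3\delta)^2-\delta=-\tfrac12+2\delta-\tfrac92\delta^2>-\tfrac12+\delta.$$

**Step 3: infinitely many scales.** Let $\xi_0$ be uniform on $[-1/2,1/2]$, and set $n_0=1$ and $\delta_k=2^{-k-2}$. Let $J_1,J_2,\dots$ list infinitely often each nondegenerate compact subinterval of $(0,1)$ with rational endpoints.

At stage $k\ge1$, apply Step 2 to $\xi_0+\dots+\xi_{k-1}$, with $J_k$ and $\delta_k$, to obtain $\xi_k$. Use a sample size $n_k>n_{k-1}$ so large that $n_k^{\delta_k}\ge\log n_k$ and $E|\xi_k|\le2^{-k}n_{k-1}^{-2}$.

Since $\prod_k(1+16\delta_k)<\infty$, the series $\sum_k\xi_k$ converges in mean square. Its law $F$ has mean zero and finite variance.

Shifting $\xi_0$ by $z$ changes its law by at most $|z|$ in total variation. So $F$ is within $n_k^{-2}$ of the law of $\xi_0+\dots+\xi_k$, and the laws of samples of size $n_k$ are within $1/n_k$ of each other. Under $F$, therefore, at $n=n_k$,

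$$P_0(q_1\in J_k)\ge n_k^{-1/2}\log n_k-n_k^{-1}.$$

This is of larger order than (19). Every $J$ contains $J_k$ for infinitely many $k$, so Bayes' rule completes the proof. ∎
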